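# Stochastic expansions in Besov spaces: Necessary and sufficient conditions for Lévy adaptive regression kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy adaptive regression kernel (LARK) prior represents a function as a Poisson sum of dilates and translates of a generator. Wolpert, Clyde and Tu showed that the sum inherits the Besov space $\mathbb B^s_{pq}$ of its generator when the norms of the terms are summable. They left the compensated case open unless $p=q=2$. We replace their hypothesis by an explicit condition on the Lévy measure that permits compensation. Under mild nondegeneracy assumptions it is necessary and sufficient for all $s>0$, $1\le p\le\infty$ and $1\le q<\infty$. For $q=\infty$ it remains necessary and sufficient when the scales are Gamma distributed, but can be insufficient when the scale is fixed. For finite $p$ and $q$ we also give a necessary and sufficient condition for any one dictionary and Lévy measure. For product priors with bounded scales, the admissible compactly supported generators are exactly those in a Besov–Orlicz space.

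## 1. Introduction

A prior distribution for nonparametric regression carries an assumption about the smoothness of the unknown mean function. Besov spaces express this assumption in a form that allows for spikes and jumps. In this article we determine the Besov spaces in which the LARK priors of Wolpert, Clyde and Tu (2011), henceforth WCT, are concentrated.

A location-scale LARK function has the formal expansion
$$
f(x)=\sum_i\beta_i\,g\bigl(\Lambda_i(x-\chi_i)\bigr),\qquad x\in\mathbb R^d, \tag{1}
$$
where $(\beta_i,\Lambda_i,\chi_i)$ are the points of a Poisson random measure with intensity $\nu$. The matrix $\Lambda$ is positive definite, with determinant $|\Lambda|$ and largest eigenvalue $\lambda$. The $\mathbb B^s_{pq}$ norm of a term is bounded by a multiple of
$$
a=|\beta|\,|\Lambda|^{-1/p}(1\vee\lambda)^s. \tag{2}
$$
Theorem 3 of WCT shows that $g\in\mathbb B^s_{pq}$ implies $f\in\mathbb B^s_{pq}$ when $\int(1\wedge a)\,d\nu<\infty$. This excludes series that need compensation, among them the Cauchy prior of their simulation study. They treat compensation for $p=q=2$ and pose the general case as an open problem (WCT, Sections 4.3 and 9.1).

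The answer is governed by the exponent
$$
r=p\wedge2\quad\text{if }p<\infty,\qquad r=1\quad\text{if }p=\infty. \tag{3}
$$
For $r\le q<\infty$ the exact condition is $\int(1\wedge a^r)\,d\nu<\infty$. For $q<r$ it is a mixed condition, in which terms of comparable scale are combined in $\ell_r$ and the scales are then combined in $\ell_q$. When $q=\infty$ and $1<p<\infty$, the sizes of the terms no longer decide the question. Random dilations can then keep a compensated series in a space that it leaves when the scale is fixed.

Section 2 defines the fields and collects standard tools. Section 3 characterizes the Lévy measures under which every generator passes its regularity to $f$. Section 4 gives the exact condition for one given dictionary. Section 5 compares the results with earlier work, and Section 6 lists the cases that remain open. The lemmas are proved in the Appendix.

## 2. Stochastic expansions and function spaces

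Throughout, $s>0$, $1\le p,q\le\infty$ and $\mathbb B=\mathbb B^s_{pq}(\mathcal X)$. The domain is $\mathcal X=\mathbb R^d$, except that Lemma 1 and Section 4.1 also allow a cube. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constant factors, and $p'$ for the conjugate exponent.

### 2.1. Besov spaces

Fix an integer $m>s$. Put $D_0f=f$ and, for $j\ge1$,
$$
D_jf(x,h)=2^{js}\Delta^m_hf(x),\qquad |h|\le2^{-j},\quad x,\,x+mh\in\mathcal X.
$$
The $L_p$ norm of $D_jf$ is taken with respect to $2^{jd}\,dx\,dh$. We use the norm
$$
\|f\|_{\mathbb B}=\bigl\|(\|D_jf\|_p)_{j\ge0}\bigr\|_{\ell_q}.
$$
Replacing the $L_p$ average over $h$ by an $L_1$ average or a supremum gives an equivalent norm [DeVore and Popov (1988)].

The *spectrum* of a function is the support of its Fourier transform. The following facts on $\mathbb R^d$ are standard [Triebel (1992)].

- **(B1)** Each $g\in\mathbb B$ is the sum of its Littlewood–Paley blocks $g_l$, $l\ge0$, and $\|(2^{ls}\|g_l\|_p)\|_{\ell_q}\lesssim\|g\|_{\mathbb B}$. The spectrum of $g_l$ lies in $\{|\xi|\le2^{l+1}\}$, and also in $\{|\xi|\ge2^{l-1}\}$ if $l\ge1$.
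- **(B2)** If $u_j$ has spectrum in $\{|\xi|\le C2^j\}$, then $\|\sum_{j\ge0}u_j\|_{\mathbb B}\lesssim\|(2^{js}\|u_j\|_p)\|_{\ell_q}$.
- **(B3)** Let $P$ be smooth, equal to one on $\{0.9\le|\xi|\le1.5\}$ and supported in $\{0.8\le|\xi|\le1.7\}$. The Fourier multipliers $P_j$ with symbols $P(2^{-j}\xi)$ satisfy $\|(2^{js}\|P_jf\|_p)_{j\ge0}\|_{\ell_q}\lesssim\|f\|_{\mathbb B}$.

On $\mathbb R^d$ these facts and the equivalence of norms rest only on translation invariance and Minkowski's inequality. They therefore also hold with an Orlicz norm in place of the $L_p$ norm.

We fix a Schwartz function $\psi\ge0$ with integral one, with $\psi(0)>0$ and with spectrum in the unit ball.

### 2.2. LARK fields and compensation

Let $\phi(x,\omega)$ be a measurable dictionary on $\mathcal X\times\Omega$. For $z=(\beta,\omega)\in\mathbb R\times\Omega$, put $K_z=\beta\phi(\cdot,\omega)$. Let $\mathcal N$ be a Poisson random measure with $\sigma$-finite intensity $\nu$ and points $z_i$. Fix increasing sets $Z_n$ of finite measure whose union carries $\nu$, and set $S_n=\sum_{z_i\in Z_n}K_{z_i}$.

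A *LARK field* is a limit
$$
f=\lim_n\,(S_n-c_n),
$$
where the $c_n$ are nonrandom functions. The limit is in probability, for the topology of local convergence in measure on $\mathcal X$. By their Theorem 2, the fields of WCT have this form, with $c_n=\int_{Z_n}h_*(\beta)\phi(\cdot,\omega)\,d\nu$ for a compensator $h_*$.

The model is *$\mathbb B$-valued* if some LARK field lies in $\mathbb B$ almost surely. Two LARK fields differ by a nonrandom drift, so any other field then lies in $\mathbb B$ exactly when its drift does.

If $\nu$ and $Z_n$ are symmetric in $\pm\beta$ and $h_*$ is odd, no drift needs to be checked. The field $f$ of WCT is then symmetric. Hence $f-c\in\mathbb B$ almost surely implies $-f-c\in\mathbb B$ almost surely, and so $f\in\mathbb B$.

### 2.3. Random signs

Attach independent fair signs $\varepsilon_i$ to the points, and write $\mathsf E_\varepsilon$ for expectation over the signs. Let $\mathcal A$ be the class of measurable sets contained in some $Z_n$, and put
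$$
X_A=\sum_{z_i\in A}\varepsilon_iK_{z_i},\qquad A\in\mathcal A.
$$

**Lemma 1.** *(a) If the model is $\mathbb B$-valued, then $\{\|X_A\|_{\mathbb B}:A\in\mathcal A\}$ is bounded in probability.*

*(b) If, for almost every $\mathcal N$, the series $\sum_i\varepsilon_iK_{z_i}$ converges almost surely in $L_p$ to an element of $\mathbb B$, then the model is $\mathbb B$-valued. If the series converges in $\mathbb B$, then $S_n-c_n$ converges almost surely in $\mathbb B$ for suitable $c_n$.*

We use three groups of facts from Ledoux and Talagrand (1991, Chapters 4, 6 and 9).

- **(R1)** For a series $X=\sum\varepsilon_ix_i$ in a Banach space, all the moment norms of $\|X\|$ are equivalent, and $\mathsf P(\|X\|\ge\frac12\mathsf E\|X\|)\ge c_0$ for a universal $c_0>0$. Convergence in mean is equivalent to almost sure convergence. Neither convergence nor the sum depends on the order or grouping of the terms.
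- **(R2)** For $p<\infty$, $\mathsf E\|\sum\varepsilon_ix_i\|_p\asymp\|(\sum|x_i|^2)^{1/2}\|_p$. The spaces $L_p$ and $\mathbb B^s_{p2}$ have type $r$, that is, $\mathsf E\|\sum\varepsilon_ix_i\|\lesssim(\sum\|x_i\|^r)^{1/r}$. For $p,q<\infty$, subspaces of $L_q(L_p)$ have cotype $\max(2,p,q)$, which is the reverse inequality with that exponent.
- **(R3)** If $\|K_z\|\le t$ on $A$ in a separable Banach space, then $(\mathsf E\|X_A\|^u)^{1/u}\le C_u(\mathsf E\|X_A\|+t)$ for $1\le u<\infty$. This is Hoffmann-Jørgensen's inequality, applied to a division of $X_A$ into more and more i.i.d. compound Poisson summands. By the Paley–Zygmund inequality, a family of such sums with a common $t$ has bounded moments if it is bounded in probability.

## 3. Function spaces for location-scale LARK models

Let $\omega=(\Lambda,\chi)$ and $\phi(x,\omega)=g(\Lambda(x-\chi))$. We say that $\nu$ *preserves* $\mathbb B$ if the model is $\mathbb B$-valued for every $g\in\mathbb B$. With $a$ and $r$ as in (2) and (3), put $a_i=a(z_i)$ and $\rho=q\wedge r$. Write
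$$
T_ig=g(\Lambda_i(\cdot-\chi_i)),\qquad U_i=|\Lambda_i|^{1/p}T_i,
$$
so that $U_i$ is an isometry of $L_p$.

### 3.1. Convergence in Besov spaces

Divide the parameters into the octaves $O_0=\{\lambda\le1\}$ and $O_k=\{2^{k-1}<\lambda\le2^k\}$, $k\ge1$. For a function $v\ge0$, let $v^*(u)=\inf\{t\ge0:\nu(v>t)\le u\}$ be its decreasing rearrangement. Let $a_k^*$ be the rearrangement of $(1\wedge a)\mathbf 1_{O_k}$. Our condition is
$$
\sum_{k\ge0}\left\{\int_0^1a_k^*(u)^\rho\,du+\left(\int_1^\infty a_k^*(u)^r\,du\right)^{\rho/r}\right\}<\infty. \tag{4}
$$
For $q\ge r$ it reduces to
$$
\int(1\wedge a^r)\,d\nu<\infty. \tag{5}
$$

**Lemma 2.** *Condition (4) holds if and only if*
$$
\sum_{k\ge0}\Bigl(\sum_{z_i\in O_k}a_i^r\Bigr)^{\rho/r}<\infty\qquad\text{almost surely}. \tag{6}
$$
*In particular, (4) implies (5).*

For necessity we need two nondegeneracy assumptions.

- **(H1)** $\nu(\chi=x)=0$ for every $x$. For some $\lambda_*\in(0,1]$, no single matrix with largest eigenvalue below $\lambda_*$ carries positive mass.
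- **(H2)** If $2<p<\infty$, the condition number of $\Lambda$ is bounded $\nu$-almost everywhere.

Assumption (H2) is automatic for scalar dilations. Under (H1), almost surely the $\chi_i$ are distinct, and so are the $\Lambda_i$ with $\lambda_i<\lambda_*$. The next lemma supplies generators for which the type inequality is nearly an equality.

**Lemma 3.** *Assume (H1) and (H2). There are complex functions $w_R$, $R=2,3,\ldots$, possibly random but independent of $\mathcal N$ and of the signs, with $\|w_R\|_p\le C$ and with spectra in nonrandom balls, such that almost surely*
$$
\liminf_{R\to\infty}\mathsf E_\varepsilon\Bigl\|\sum_{i\in I}\varepsilon_i\alpha_i\zeta_{iR}\,U_iw_R\Bigr\|_p\ge c\Bigl(\sum_{i\in I}\alpha_i^r\Bigr)^{1/r}. \tag{7}
$$
*Here $c>0$ is a constant. The finite set $I$, the numbers $\alpha_i\ge0$ and the continuous functions $\zeta_{iR}$ of modulus one may depend on $\mathcal N$. A second such sequence, with all spectra in the unit ball, satisfies (7) whenever $\lambda_i<\lambda_*$ for all $i\in I$.*

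**Theorem 1.** *Let $s>0$ and $1\le p,q\le\infty$.*

*(a) Suppose that $q<\infty$ or $p\in\{1,\infty\}$. If (4) holds, then $\nu$ preserves $\mathbb B$, and for each $g\in\mathbb B$ the centered sums $S_n-c_n$ converge almost surely in norm. For $p\in\{1,\infty\}$ no centering is needed.*

*(b) If $\nu$ satisfies (H1) and (H2) and preserves $\mathbb B$, then (4) holds.*

*Proof.* (a) Define $k_i$ by $z_i\in O_{k_i}$. Put $\gamma_l=2^{ls}\|g_l\|_p$, with $g_l=0$ for $l<0$. The function $T_ig_{j-k_i}$ has spectrum in $\{|\xi|\le2^{j+1}\}$, and
$$
2^{js}\|\beta_iT_ig_{j-k_i}\|_p\le2^sa_i\gamma_{j-k_i}. \tag{8}
$$
Hence $\|K_{z_i}\|_{\mathbb B}\lesssim a_i\|g\|_{\mathbb B}$ by (B1) and (B2). If $r=1$, then (6) says that $\sum a_i<\infty$, and (1) converges absolutely, as in WCT.

Otherwise $p$ and $q$ are finite. Condition on $\mathcal N$, take a finite set $I$, and put $V_k=\sum_{i\in I,\,k_i=k}a_i^r$. Apply (B2) to $u_j=\sum_{i\in I}\varepsilon_i\beta_iT_ig_{j-k_i}$. By (R1), (R2) and (8),
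$$
\mathsf E_\varepsilon\Bigl\|\sum_{i\in I}\varepsilon_iK_{z_i}\Bigr\|_{\mathbb B}^q
\lesssim\sum_j\Bigl(\sum_k\gamma_{j-k}^rV_k\Bigr)^{q/r}
\le\|\gamma\|_{\ell_q}^q\Bigl(\sum_kV_k^{\rho/r}\Bigr)^{q/\rho}.
$$
The last step is Young's inequality if $q\ge r$, and subadditivity of $t^{q/r}$ if $q<r$. By (6) and dominated convergence, the right side tends to zero as $\min I\to\infty$. The signed series thus converges in $\mathbb B$, and Lemma 1(b) applies.

(b) *Step 1: A uniform bound.* Write $X_A(g)$ to show the generator. Fix $\eta>0$. The sets
$$
\Bigl\{g\in\mathbb B:\ \sup_{A\in\mathcal A}\mathsf P(\|X_A(g)\|_{\mathbb B}>M)\le\eta/4\Bigr\},\qquad M=1,2,\ldots,
$$
are closed, by continuity of the $T_i$ and Fatou's lemma. They cover $\mathbb B$ by Lemma 1(a), so by Baire's theorem one of them contains a ball. Taking differences, and then real and imaginary parts, gives
$$
\mathsf P\bigl(\|X_A(g)\|_{\mathbb B}>C_\eta\|g\|_{\mathbb B}\bigr)\le\eta \tag{9}
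$$
for all $A\in\mathcal A$ and all complex $g\in\mathbb B$. By Fubini's theorem, (9) also holds for independent random $g$.

*Step 2: Scales $\lambda\ge\lambda_*$.* For each $\Lambda$, some coordinate vector $e$ satisfies $|\Lambda e|\ge\lambda/\sqrt d$. For one of $v=e$ and $v=\sqrt2e$,
$$
2^{n(z)}\le|\Lambda v|<2^{n(z)+1/2}\qquad\text{with }n(z)\in\mathbb Z.
$$
Partition $\{\lambda\ge\lambda_*\}$ into at most $2d$ classes according to $v$, and let $A\in\mathcal A$ lie in one class. Write $n_i=n(z_i)$, and note that $|n_i-k_i|$ is bounded by a constant.

Take a finitely supported sequence $\gamma_l\ge0$ that vanishes for $l<0$ and has $\|\gamma\|_{\ell_q}\le1$. With $w_R$ from Lemma 3, set
$$
g^R(x)=w_R(x)\sum_l\gamma_l\,2^{-(l+L)s}\exp\bigl(\mathrm i\,2^{l+L}v\cdot x\bigr).
$$
Choose the integer $L=L(R)$ so that $2^L$ is large compared with the radius of the spectrum of $w_R$. Then $\|g^R\|_{\mathbb B}\le C_1$ by (B2), uniformly in $R$ and $\gamma$. The image of the $l$th term under $T_i$ has spectrum in $2^{l+L+n_i}\{0.9\le|\xi|\le1.5\}$. Thus $P_{j+L}$ fixes this image if $l=j-n_i$ and annihilates it otherwise. It follows that
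$$
2^{(j+L)s}P_{j+L}X_A(g^R)=\sum_{z_i\in A}\varepsilon_i\,a_i'\,\gamma_{j-n_i}\,\zeta_{ijR}\,U_iw_R,
$$
where $a_i'=|\beta_i||\Lambda_i|^{-1/p}2^{n_is}\asymp a_i$ and the $\zeta_{ijR}$ are plane waves of modulus one. By (B3), Minkowski's inequality and (7), almost surely
$$
\liminf_R\mathsf E_\varepsilon\|X_A(g^R)\|_{\mathbb B}\ge c_1V(A,\gamma),\qquad
V(A,\gamma)=\Bigl\|\Bigl(\bigl(\textstyle\sum_{z_i\in A}a_i^r\gamma_{j-n_i}^r\bigr)^{1/r}\Bigr)_j\Bigr\|_{\ell_q}.
$$
Now (R1), Fatou's lemma and (9) yield
$$
c_0\,\mathsf P\bigl(c_1V(A,\gamma)>2C_1C_\eta\bigr)\le\eta.
$$
So the variables $V(A,\gamma)$ are bounded in probability, uniformly in $A$ and $\gamma$.

If $q\le r$, take $\gamma_l=\mathbf 1_{\{l=0\}}$. Then $V(A,\gamma)^q=\sum_j(\sum_{z_i\in A,\,n_i=j}a_i^r)^{q/r}$. If $q>r$, take $\gamma_l=H^{-1/q}\mathbf 1_{\{0\le l<H\}}$. Then $\liminf_{H\to\infty}V(A,\gamma)^r\ge\sum_{z_i\in A}a_i^r$. In either case let $A$ increase to the whole class. Since $|n_i-k_i|$ is bounded, the points of the class satisfy (6).

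*Step 3: Scales $\lambda<\lambda_*$.* Let $A\subset\{\lambda<\lambda_*\}$, and take $g^R=w_R$ from the second sequence of Lemma 3. Again $\|g^R\|_{\mathbb B}\le C_1$. Since $\|\cdot\|_{\mathbb B}\ge\|\cdot\|_p$, the same argument shows that $\sum_{z_i\in A}a_i^r$ is bounded in probability. These points all lie in $O_0$, so they too satisfy (6).

The sum in (6) is subadditive over the finitely many parts just considered. Lemma 2 completes the proof. ∎

### 3.2. The case $q=\infty$

It remains to consider sufficiency when $q=\infty$ and $1<p<\infty$. We take scalar dilations $\Lambda=\lambda I$, fix a cube $Q$, and write $\mathsf{Un}$ for uniform distributions. The following lemma says that a random dilate and translate of a high-frequency function is almost uncorrelated with any fixed function.

**Lemma 4.** *Let $1<p<\infty$ and $\delta=\min(1/p,1/p')$. Let $(\lambda,\chi)$ be uniform on $(2^{k-1},2^k]\times Q$, where $k\in\mathbb Z$. If $G$ has spectrum in $\{2^{l-1}\le|\xi|\le2^{l+1}\}$, then for all $\varphi\in L_{p'}$,*
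$$
\bigl(\mathsf E|\langle G(\lambda(\cdot-\chi)),\varphi\rangle|^2\bigr)^{1/2}\le C\,2^{-\delta(k+l)}\,2^{-kd/p}\,\|G\|_p\|\varphi\|_{p'},
$$
*where $C$ depends only on $d$, $p$ and $Q$.*

**Theorem 2.** *Let $1<p<\infty$, $q=\infty$ and $\Lambda=\lambda I$.*

*(a) Suppose that, for some $\sigma$-finite measures $\nu_k$,*
$$
\nu\le\bar\nu=\sum_{k\in\mathbb Z}\nu_k(d\beta)\,\mathsf{Un}_{(2^{k-1},2^k]}(d\lambda)\,\mathsf{Un}_Q(d\chi),
$$
*and that $\bar\nu$ satisfies (5). Then $\nu$ preserves $\mathbb B$.*

*(b) Suppose that the restriction of $\nu$ to some set $\{\lambda=\lambda_0\}$ is $\nu_\beta(d\beta)\,\mathsf{Un}_Q(d\chi)$. If $\nu$ preserves $\mathbb B$, then $\int(1\wedge|\beta|)\,d\nu_\beta<\infty$.*

*Proof.* (a) Let $\|g\|_{\mathbb B}\le1$, and suppose first that $\nu=\bar\nu$. Let $k_i\in\mathbb Z$ now denote the index with $\lambda_i\in(2^{k_i-1},2^{k_i}]$, and let $k_i^\pm$ be its positive and negative parts. Condition on all the pairs $(\beta_i,k_i)$. The triples $(\varepsilon_i,\lambda_i,\chi_i)$ are then independent and uniform. The numbers
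$$
\bar a_i=|\beta_i|\,2^{-k_id/p}\,2^{sk_i^+}\asymp a_i
$$
are fixed, and $\sum\bar a_i^r<\infty$. Decompose
$$
\varepsilon_iK_{z_i}=\varepsilon_i\beta_iT_i\sum_{l\le k_i^-}g_l+\sum_{j\ge1}2^{-js}Y_{ij},\qquad
Y_{ij}=\mathbf 1_{\{j>k_i^+\}}\,2^{js}\varepsilon_i\beta_iT_ig_{j-k_i}.
$$
The first term has spectrum in $\{|\xi|\le2^{k_i^++1}\}$, so its $\mathbb B^s_{p2}$ norm is $O(\bar a_i)$. By (R2), the sum of these terms converges in $\mathbb B^s_{p2}\subset\mathbb B$.

For the other terms, (B1) and Lemma 4 give
$$
\|Y_{ij}\|_p\le C\bar a_i,\qquad
\mathsf E\langle Y_{ij},\varphi\rangle^2\le C\,2^{-2\delta j}\,\bar a_i^2\,\|\varphi\|_{p'}^2. \tag{10}
$$
The first bound and (R2) show that the double series converges in $L_p$ and may be summed over $i$ first. By (B2), it suffices to prove that $\sup_j\|\sum_iY_{ij}\|_p<\infty$ almost surely.

The uniform smoothness inequality for $L_p$ [Xu (1991)] states that
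$$
\|x+y\|_p^r\le\|x\|_p^r+r\langle J(x),y\rangle+C_p\|y\|_p^r,
$$
where $J(x)=\|x\|_p^{r-p}|x|^{p-1}\operatorname{sgn}x$, $J(0)=0$, and $\|J(x)\|_{p'}=\|x\|_p^{r-1}$. Fix $j$ and put $W_n=\sum_{i\le n}Y_{ij}$. Take $t>0$ with $t^r\ge2C_p\sum(C\bar a_i)^r$, and let $\tau$ be the first $n$ with $\|W_n\|_p>t$. If $\tau<\infty$, the martingale
$$
r\sum_{i\le n\wedge\tau}\langle J(W_{i-1}),Y_{ij}\rangle
$$
exceeds $t^r/2$. By (10), its variance is $O(t^{2r-2}2^{-2\delta j}\sum\bar a_i^2)$. Doob's inequality gives
$$
\mathsf P\Bigl(\sup_n\|W_n\|_p>t\Bigr)\lesssim t^{-2}\,2^{-2\delta j}\sum_i\bar a_i^2.
$$
The last sum is finite because $r\le2$. Summing over $j$ and letting $t\to\infty$ proves the claim.

For $\nu\le\bar\nu$, obtain $\mathcal N$ by thinning. Let $X$ and $Y$ be the signed sums over the retained and discarded points. Both converge in $L_p$ by (R2). Since $X-Y$ has the law of $X+Y$, both lie in $\mathbb B$, and so does $X$. Apply Lemma 1(b).

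(b) By rescaling the generator we may take $\lambda_0=1$. The function
$$
g(x)=\psi(x)\sum_{l\ge4}2^{-ls}\exp(\mathrm i\,2^lx_1)
$$
lies in $\mathbb B$. For $A=Z_n\cap\{\lambda=1\}$ and $j\ge4$,
$$
2^{js}\|P_jX_A\|_p=\Bigl\|\sum_{z_i\in A}\varepsilon_i\beta_i\exp(-\mathrm i\,2^j\chi_{i1})\,\psi(\cdot-\chi_i)\Bigr\|_p.
$$
The doubling map on a finite-dimensional torus is ergodic. Hence the vectors $(\exp(-\mathrm i\,2^j\chi_{i1}))_{z_i\in A}$, $j\ge4$, are almost surely dense in that torus. By (B3),
$$
\|X_A\|_{\mathbb B}\gtrsim\Bigl\|\sum_{z_i\in A}|\beta_i|\,\psi(\cdot-\chi_i)\Bigr\|_p\gtrsim\sum_{z_i\in A}|\beta_i|.
$$
The last step follows by integrating over the unit neighborhood of $Q$. Lemma 1(a), applied to the real and imaginary parts of $g$, shows that $\sum_{\lambda_i=1}|\beta_i|<\infty$ almost surely. This is equivalent to the stated condition. ∎

### 3.3. Examples of Lévy measures

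For the default priors of WCT, the two theorems decide every case.

**Corollary 1.** *Let $\Lambda=\lambda I$ and $\nu=\nu_\beta(d\beta)\,\pi(d\lambda)\,\mathsf{Un}_Q(d\chi)$, where $\pi$ is a Gamma distribution with shape parameter $\sigma$. For all $s>0$ and $1\le p,q\le\infty$, the measure $\nu$ preserves $\mathbb B$ if and only if (5) holds. If $\nu_\beta$ is symmetric $\alpha$-Stable, the condition is*
$$
\alpha<r\qquad\text{and}\qquad\sigma>\alpha d/p.
$$

*Proof.* Necessity follows from Theorem 1(b) and Lemma 2.

Conversely, (5) implies $\int(1\wedge|\beta|^r)\,d\nu_\beta<\infty$. For $k\ge1$, therefore,
$$
I_k=\int_{O_k}(1\wedge a^r)\,d\nu\lesssim2^{ksr}\,\pi(\lambda>2^{k-1}).
$$
The $k$th term of (4) is at most $2I_k^{\rho/r}$ by Jensen's inequality. So (4) holds, which settles the cases covered by Theorem 1(a).

For the other cases, form $\bar\nu$ by replacing the Gamma density on each interval $(2^{k-1},2^k]$ by its supremum there. This supremum is at most a constant times the infimum over the preceding interval. Hence $\bar\nu$ satisfies (5), and Theorem 2(a) applies.

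Finally, $\int(1\wedge|\beta t|^r)|\beta|^{-1-\alpha}d\beta$ is a finite multiple of $t^\alpha$ if $\alpha<r$, and is infinite otherwise. For $\alpha<r$, (5) thus reduces to $\int_0^1\lambda^{-\alpha d/p}\,\pi(d\lambda)<\infty$. ∎

The Cauchy prior in the simulations of WCT has $d=1$ and $\sigma=1.117$. It preserves $\mathbb B^s_{pq}$ for all $s>0$, $1<p<\infty$ and $1\le q\le\infty$. It preserves none of the spaces with $p=1$ or $p=\infty$. If its scale is held fixed, it also fails to preserve every space with $q=\infty$.

## 4. Function spaces for a given dictionary

A measure that does not preserve $\mathbb B$ may still give a $\mathbb B$-valued model for a particular generator. We now determine when it does. In this section $p<\infty$.

### 4.1. General dictionaries

Let $\phi$ and $\nu$ be arbitrary. Put $\Phi(u)=u^2$ for $|u|\le1$ and $\Phi(u)=|u|^p$ for $|u|>1$. For a function $u(z)$, set
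$$
[u]=\inf\Bigl\{t>0:\int\Phi(u/t)\,d\nu\le1\Bigr\}.
$$
For a measurable function $F(y,z)$ with $v(z)=\|F(\cdot,z)\|_p$, define
$$
M(F)=\bigl\|\,y\mapsto[F(y,\cdot)\mathbf 1_{\{v\le v^*(1)\}}]\,\bigr\|_p,\qquad
\bar M(F)=\bigl\|\,y\mapsto[F(y,\cdot)]\,\bigr\|_p.
$$

**Lemma 5.** *Let $1\le p,q<\infty$, and let $v$ be bounded. With constants depending only on $p$ and $q$,*
$$
\sup_n\mathsf E\Bigl\|\sum_{z_i\in Z_n}\varepsilon_iF(\cdot,z_i)\Bigr\|_p^q\asymp M(F)^q+\int_0^1v^*(u)^q\,du.
$$
*When $q=p$, both sides are also comparable to $\bar M(F)^p$.*

Put $b(z)=\|K_z\|_{\mathbb B}$, $F_j(\cdot,z)=\mathbf 1_{\{b(z)\le1\}}D_jK_z$ and $b_j(z)=\|F_j(\cdot,z)\|_p$.

**Theorem 3.** *Let $1\le p,q<\infty$. The model is $\mathbb B$-valued if and only if $b<\infty$ almost everywhere, $\nu(b>1)<\infty$, and*
$$
\sum_{j\ge0}\Bigl\{M(F_j)^q+\int_0^1b_j^*(u)^q\,du\Bigr\}<\infty. \tag{11}
$$
*In that case $S_n-\int_{Z_n\cap\{b\le1\}}K_z\,d\nu$ converges almost surely in $\mathbb B$. If $b<\infty$ almost everywhere but one of the other conditions fails, then every LARK field lies outside $\mathbb B$ almost surely.*

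*Proof.* Put $A_n=Z_n\cap\{b\le1\}$. We have $\mathsf E\|X_{A_n}\|_{\mathbb B}^q=\sum_j\mathsf E\|D_jX_{A_n}\|_p^q$, and each summand increases with $n$. By Lemma 5, (11) is therefore equivalent to
$$
\sup_n\mathsf E\|X_{A_n}\|_{\mathbb B}^q<\infty. \tag{12}
$$

Suppose the model is $\mathbb B$-valued, and apply Lemma 1(a). A set of finite positive measure contains exactly one point with positive probability, so $b<\infty$ almost everywhere. Let $\kappa=\max(2,p,q)$. Cotype and (R1) give $\sum b(z_i)^\kappa<\infty$ almost surely, and hence $\nu(b>1)<\infty$. Finally, (R3) gives (12).

Conversely, assume the three conditions. For any $n_1<n_2<\cdots$, the increments $X_{A_{n_{k+1}}}-X_{A_{n_k}}$ are independent and symmetric. The space $L_q(\mathsf P;\mathbb B)$ has cotype $\kappa$, so by (12) the $\kappa$th powers of their norms in that space are summable. Thus $(X_{A_n})$ is Cauchy in $L_q(\mathsf P;\mathbb B)$. For $A\in\mathcal A$ contained in $\{b\le1\}$, symmetrization gives
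$$
\mathsf E\Bigl\|\sum_{z_i\in A}K_{z_i}-\int_AK_z\,d\nu\Bigr\|_{\mathbb B}^q\le2^q\,\mathsf E\|X_A\|_{\mathbb B}^q.
$$
The centered sums over $A_n$ therefore converge in mean. They have independent increments, so they also converge almost surely. Only finitely many points have $b>1$.

For the last assertion, $S_n\in\mathbb B$ implies that $\{f\in\mathbb B\}=\{f-S_n\in\mathbb B\}$. This event is independent of the points in $Z_n$ for every $n$, so it has probability zero or one. ∎

### 4.2. Product Lévy measures

Return to $\phi(x,\omega)=g(\lambda(x-\chi))$ on $\mathbb R^d$, and let
$$
\nu=\nu_\beta(d\beta)\,\pi(d\lambda)\,\mathsf{Un}_{[0,1]^d}(d\chi),\qquad0<\int(1\wedge\beta^2)\,d\nu_\beta<\infty,
$$
where $\pi$ is a probability measure with compact support in $(0,\infty)$. Define
$$
\Psi(u)=\int\Phi\bigl((1\wedge|\beta|)u\bigr)\,\nu_\beta(d\beta).
$$
Both $\Phi$ and $\Psi$ are doubling, and $\Phi(u)/u$ and $\Psi(u)/u$ are nondecreasing for $u>0$. They are thus equivalent to convex Orlicz functions. Let $\|\cdot\|_\Psi$ be the Luxemburg norm on $\mathbb R^d$, and let $\mathbb B^s_{\Psi q}$ consist of the $g$ with
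$$
\|g\|_\Psi+\Bigl\|\Bigl(2^{js}\sup_{|h|\le2^{-j}}\|\Delta_h^mg\|_\Psi\Bigr)_{j\ge1}\Bigr\|_{\ell_q}<\infty.
$$

**Theorem 4.** *Let $g$ have compact support. Suppose either that $q<\infty$, or that $q=\infty$, $p>1$ and $\pi$ has a bounded density. Then the model is $\mathbb B^s_{pq}$-valued if and only if $g\in\mathbb B^s_{\Psi q}$.*

*Proof.* Both statements imply $g\in\mathbb B$. The first does so by Lemma 1(a). The second does so because $\|\cdot\|_p\lesssim\|\cdot\|_\Phi\lesssim\|\cdot\|_\Psi$ for functions supported in a fixed ball. Assume, then, that $g\in\mathbb B$. Truncating the coefficients at $\pm1$ changes finitely many terms, so we may assume $|\beta|\le1$. After multiplying $g$ by a constant, we may also assume $b\le1$.

The numbers $\gamma_j=\sup_zb_j(z)$ form a sequence in $\ell_q$. Lemma 5 with $q=p$ gives
$$
M(F_j)\le\bar M(F_j)\lesssim M(F_j)+\gamma_j.
$$
For $q<\infty$, Theorem 3 thus says that the model is $\mathbb B$-valued exactly when $(\bar M(F_j))\in\ell_q$. For $q=\infty$ this condition is still necessary, by Lemma 1(a), (R3) and Lemma 5 applied to the sums $D_jX_{Z_n}$.

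For $j\ge1$ we have $[F_j((x,h),\cdot)]=2^{js}\,\Xi(x,h)$, where $\Xi(x,h)$ is the norm in $L_\Psi(\pi\otimes\mathsf{Un})$ of
$$
(\lambda,\chi)\mapsto(\Delta^m_{\lambda h}g)(\lambda(x-\chi)).
$$
It vanishes for $x$ outside a fixed ball, and
$$
\Xi(x,h)\lesssim\sup_{\lambda\in\operatorname{supp}\pi}\|\Delta^m_{\lambda h}g\|_\Psi,\qquad
\sum_{n\in\mathbb Z^d}\Xi(x+n,h)\gtrsim\int\|\Delta^m_{\lambda h}g\|_\Psi\,\pi(d\lambda).
$$
For the second bound, the triangle inequality shows that the sum dominates the norm in $L_\Psi(\pi\otimes d\chi)$ with $\chi$ ranging over $\mathbb R^d$. Normalize that norm to one, and use $\|G\|_\Psi\le1+\int\Psi(G)\,dx$ for each $\lambda$.

Integrating these bounds over $x$ and $h$ gives
$$
2^{jd}\int_{|h|\le c2^{-j}}\|\Delta_h^mg\|_\Psi\,dh\ \lesssim\ 2^{-js}\bar M(F_j)\ \lesssim\ \sup_{|h|\le C2^{-j}}\|\Delta_h^mg\|_\Psi.
$$
In the same way $\bar M(F_0)\asymp\|g\|_\Psi$. Hence $(\bar M(F_j))\in\ell_q$ if and only if $g\in\mathbb B^s_{\Psi q}$.

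Only sufficiency for $q=\infty$ remains. For $p\ge2$ it follows from Theorem 2(a). Let $1<p<2$, condition on the $\beta_i$, and put $Y_{ij}=2^{js}\varepsilon_i\beta_iT_ig_j$ for $j\ge0$. By Lemma 4, (10) holds with $\bar a_i=|\beta_i|$, and $\sum\beta_i^2<\infty$.

The strong law for a Poisson process provides a finite $C'$, depending on the $\beta_i$, with $\#\{i:|\beta_i|>t\}\le C'\nu_\beta(|\beta|>t)$ for all $t>0$. Thus $\sum_i\Phi(\beta_iu)\le C'\Psi(u)$ for all $u$. By (B1) in $L_\Psi$,
$$
\sum_i\int\Phi(Y_{ij})\,dx\le H<\infty,
$$
where $H$ depends on the $\beta_i$ but not on $j$.

The function $\theta(u)=(1+u^2)^{p/2}-1$ satisfies $\theta\asymp\Phi$ and $|\theta'|^{p'}\lesssim\theta$. Its derivative is both Lipschitz and Hölder of order $p-1$, so
$$
\theta(u+v)\le\theta(u)+\theta'(u)v+C\Phi(v).
$$
Put $W_n=\sum_{i\le n}Y_{ij}$, and stop when $\int\theta(W_n)\,dx$ first exceeds $t\ge2CH$. At that time the martingale $\sum_i\langle\theta'(W_{i-1}),Y_{ij}\rangle$ exceeds $t/2$. As in Theorem 2, this has probability $O(t^{2/p'-2}\,2^{-2\delta j}\sum\beta_i^2)$. Summing over $j$ and letting $t\to\infty$ gives
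$$
\sup_{n,j}\Bigl\|\sum_{i\le n}Y_{ij}\Bigr\|_\Phi<\infty\qquad\text{almost surely}.
$$
By (B2) in $L_\Phi$, the partial sums of $\sum\varepsilon_iK_{z_i}$ are bounded in $\mathbb B^s_{\Phi\infty}$. They are supported in a fixed ball, so they are bounded in $\mathbb B$.

Since $g\in\mathbb B^{s/2}_{\Psi1}$, the finite-$q$ case and the proof of Theorem 3 show that this series converges in $L_p$. Its sum lies in $\mathbb B$ by Fatou's lemma, and Lemma 1(b) applies. ∎

**Corollary 2.** *In Theorem 4, let $\nu_\beta$ be symmetric $\alpha$-Stable. The model is $\mathbb B^s_{pq}$-valued if and only if*

- *$g\in\mathbb B^s_{pq}$, when $p>\alpha$;*
- *$g\in\mathbb B^s_{\Psi_\alpha q}$ with $\Psi_\alpha(u)=|u|^\alpha\log(e+|u|)$, when $p=\alpha$;*
- *$g\in\mathbb B^s_{\alpha q}$, when $p<\alpha$.*

*Proof.* On sets of bounded measure only large arguments of $\Psi$ matter. For $u\ge2$ we have $\Psi(u)\asymp u^p+u^\alpha\int_0^u\Phi(t)t^{-1-\alpha}dt$. This has order $u^p$, $u^\alpha\log u$ and $u^\alpha$ in the three cases. ∎

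For example, let $d=1$ and $q<\infty$. The Haar kernel $\mathbf 1_{(0,1]}$ lies in $\mathbb B^s_{pq}$ for $s<1/p$, whereas its Stable LARK field does so exactly when $s<1/(p\vee\alpha)$. Inheritance can thus fail for one of the standard kernels.

## 5. Relation to other work

### 5.1. Comparison with Wolpert, Clyde and Tu

As printed, Theorem 3 of WCT gives the locations Lebesgue measure on all of $\mathbb R^d$. A nonzero stationary field cannot lie in $L_p(\mathbb R^d)$ for finite $p$. We therefore read that theorem with locations in a set of finite volume, as in their Corollary 3. For $d>1$ we also read their factor $|\Lambda|^s$ as $\lambda^s$.

Their hypothesis is then $\int(1\wedge a)\,d\nu<\infty$. Under (H1), Theorem 1 shows that it is necessary for $p\in\{1,\infty\}$. For every other $p$, condition (4) is strictly weaker. For $p=q=2$ and $\nu(|\beta|>1)<\infty$, the hypothesis of their Theorem 6 also implies (4). Local regularity of stationary models is covered by Theorem 3 above, with $\mathcal X$ a cube.

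### 5.2. Wavelet expansions and stochastic convolutions

Abramovich, Sapatinas and Silverman (2000) obtained Besov criteria for Poisson wavelet expansions with Gaussian coefficients. Bochkina (2013) extended them to other coefficient distributions. These results take a wavelet smoother than the target space, while Theorems 1 and 2 assume only $g\in\mathbb B$. Aziznejad and Fageot (2020) studied the Besov regularity of Lévy white noise itself.

Brzeźniak, Peszat and Zabczyk (2001) used Baire category to find continuous kernels whose Brownian convolutions are unbounded. Kwapień, Marcus and Rosiński (2006) found such kernels for symmetric Lévy processes of infinite variation. These are the closest precedents for Theorems 1(b) and 2(b).

### 5.3. Lévy measures on Banach spaces

The type criterion of Araujo and Giné (1978) gives, for finite $p$ and $q$, the sufficient condition $\int(1\wedge a^{\min(p,q,2)})\,d\nu<\infty$. This already yields Theorem 1(a) when $r\le q<\infty$. It is not sharp for $q<r$, and for $q=1$ it allows no more than WCT. It gives neither the necessity in Theorem 1 nor Theorem 2.

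Griffiths and Riedle (2024) characterized Lévy measures on Besov spaces with $1<p=q<\infty$. Building on Dirksen (2014), van Neerven and Riedle (2024) characterized them on $L_p$ for $1<p<\infty$, using an infimum over decompositions when $p<2$. They also gave a criterion on UMD spaces in terms of the expectation of a random operator norm. Theorem 3 allows $p\ne q$ and the endpoints $p=1$ and $q=1$, and needs neither decompositions nor random norms.

Several ingredients of our proofs are classical. The Orlicz description of scalar moments goes back to Rajput and Rosiński (1989). Splitting a rearrangement at the point one follows Johnson and Schechtman (1989). The use of uniform smoothness along a martingale follows Pisier (1975).

## 6. Discussion

For the priors with Gamma scales and uniform locations proposed by WCT, Corollary 1 answers their question for every $s>0$ and $1\le p,q\le\infty$. Theorem 2 also gives a reason to prefer a continuous distribution of scales, since compensated expansions then preserve spaces that are lost when the scale is fixed.

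Three questions are not settled here. For $q=\infty$ and $1<p<\infty$, we have not classified the scale distributions that lie between the two parts of Theorem 2. For $2<p<\infty$, our proof that (4) is necessary requires bounded condition numbers. Finally, for one given generator we have no exact criterion when $p=\infty$, nor when $q=\infty$ outside the setting of Theorem 4.

## Appendix: Details of proofs

### A.1. Proof of Lemma 1

Let primes denote an independent copy of the model. Give the points of $\mathcal N$ the sign $+1$ and those of $\mathcal N'$ the sign $-1$. The result is a Poisson measure of intensity $2\nu$ with independent fair signs.

(a) Retain each of its points in $A$ with probability $1/2$. The signed sum $X$ over the retained points has the law of $X_A$, and $f-f'=X+Y$ with $Y$ independent of $X$. Since $2X=(X+Y)-(-X+Y)$,
$$
\mathsf P(\|X_A\|_{\mathbb B}>t)\le2\,\mathsf P(\|f-f'\|_{\mathbb B}>t).
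$$

(b) The sequence $(S_n-S_n')$ is distributed as the sum of two independent copies of $(X_{Z_n})$. By (R1), it converges almost surely in the stated sense to an element of $\mathbb B$. By Fubini's theorem, almost any realization of $(S_n')$ can serve as $(c_n)$. ∎

### A.2. Proof of Lemma 2

Put $\vartheta=\rho/r\le1$ and $V_k=\sum_{z_i\in O_k}(1\wedge a_i)^r$. Each of (6) and $\sum V_k^\vartheta<\infty$ permits only finitely many $a_i>1$, so they are equivalent.

They imply $\sum V_k<\infty$, and hence (5), which says that $\sum\mathsf EV_k<\infty$. By independence they also imply $\sum\mathsf E(1\wedge V_k^\vartheta)<\infty$. Since $V^\vartheta\le(1\wedge V^\vartheta)+V$, condition (6) is equivalent to $\sum\mathsf EV_k^\vartheta<\infty$.

It remains to show that $\mathsf EV_k^\vartheta$ is comparable to the $k$th term of (4). In law, $V_k=\sum_na_k^*(\Gamma_n)^r$, where the $\Gamma_n$ are the arrival times of a unit-rate Poisson process. (Both sides are infinite if $a_k^*$ does not tend to zero.) For the upper bound, use subadditivity for the terms with $\Gamma_n<1$ and Jensen's inequality for the rest.

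For the lower bound, the first term alone gives $\mathsf EV_k^\vartheta\ge e^{-1}\int_0^1a_k^*(u)^\rho\,du$. Moreover, with a fixed positive probability $\Gamma_n\le2n-1$ for all $n$. On that event $V_k\ge\frac12\int_1^\infty a_k^*(u)^r\,du$. ∎

### A.3. Proof of Lemma 3

For $p<\infty$, by (R2) it suffices to bound $\|(\sum_{i\in I}\alpha_i^2|U_iw_R|^2)^{1/2}\|_p$ from below.

*The case $p\le2$.* Take $w_R=R^{d/p}\psi(R\,\cdot)$. The functions $U_iw_R$ have norm $\|\psi\|_p$ and concentrate in disjoint balls around the distinct points $\chi_i$. This gives (7).

For the second sequence take $w_R=\psi(\cdot-Ru)$, where $u$ is a uniformly distributed unit vector. Then $U_iw_R$ is a fixed function translated by $R\Lambda_i^{-1}u$. The vectors $\Lambda_i^{-1}u$ are almost surely distinct, so these functions again concentrate on disjoint sets.

*The case $2<p<\infty$.* For both sequences take
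$$
w_R=(\log R)^{-1/p}\;\psi*\bigl(|x|^{-d/p}\mathbf 1_{\{1\le|x|\le R\}}\bigr).
$$
Then $\|w_R\|_p\le C$, and $w_R(x)\gtrsim(\log R)^{-1/p}|x|^{-d/p}$ for $2\le|x|\le R-1$. By (H2), $|\Lambda_i|\gtrsim\lambda_i^d$. Hence there is an $R_0$, depending on the finitely many points in $I$, such that
$$
U_iw_R(x)\ge c\,(\log R)^{-1/p}|x|^{-d/p},\qquad R_0\le|x|\le R/R_0,\quad i\in I.
$$
The constant $c$ does not depend on the points. Integrating over this annulus gives (7).

*The case $p=\infty$.* Let $\theta_n$, $n\in\mathbb Z^d$, be independent and uniform on the unit circle. Put $w(y)=\sum_n\theta_n\psi(y-n)$ and $w_R=w(R\,\cdot)$. Poisson summation gives $\sum_n\psi(y-n)=1$, so $|w|\le1$. Choose $M$ such that $\sum_{|n-y|>M}\psi(y-n)\le1/8$ for all $y$. If every $\theta_n$ with $|n-y|\le M$ is within $1/4$ of a number $\theta$ of modulus one, then $|w(y)-\theta|\le1/2$.

Let $R$ be so large that $R|\Lambda_i(\chi_i-\chi_{i'})|>2M$ whenever $i\ne i'$ belong to $I$ and $\Lambda_i=\Lambda_{i'}$. Choose a direction outside the kernels of all the nonzero matrices $\Lambda_i-\Lambda_{i'}$. Along it, choose $x_1,x_2,\ldots$ so far apart and so far out that the points
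$$
y_{it}=R\Lambda_i(x_t-\chi_i),\qquad i\in I,\quad t\ge1,
$$
are pairwise more than $2M$ apart.

Fix the signs. For each $t$, consider the event that, for every $i\in I$, all $\theta_n$ with $|n-y_{it}|\le M$ lie within $1/4$ of $\varepsilon_i\overline{\zeta_{iR}(x_t)}$. These events are independent, and their probabilities are bounded below. One of them therefore occurs almost surely. At the corresponding $x_t$, the continuous function in (7) has modulus at least $\frac12\sum\alpha_i$.

When the $\Lambda_i$ are distinct, the argument works with $R=1$. The second sequence may thus be taken constantly equal to $w$. ∎

### A.4. Proof of Lemma 4

First let $p=2$, and assume only that the spectrum of $G$ lies in $\{|\xi|\ge2^{l-2}\}$. Dominate the density of $\chi$ by a nonnegative Schwartz function with spectrum in the unit ball. Put $G_\lambda=\lambda^{d/2}G(\lambda\,\cdot)$. By Plancherel's theorem and the inequality $2|uv|\le|u|^2+|v|^2$,
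$$
\begin{aligned}
\mathsf E_\chi|\langle G_\lambda(\cdot-\chi),\varphi\rangle|^2
&\lesssim\iint_{|\xi-\xi'|\le1}\bigl|\hat G_\lambda(\xi)\hat\varphi(-\xi)\,\hat G_\lambda(\xi')\hat\varphi(-\xi')\bigr|\,d\xi\,d\xi'\\
&\le\iint_{|\xi-\xi'|\le1}|\hat G_\lambda(\xi)|^2\,|\hat\varphi(-\xi')|^2\,d\xi\,d\xi'\\
&=\iint\mathbf 1_{\{|\lambda\eta-\xi'|\le1\}}\,|\hat G(\eta)|^2\,|\hat\varphi(-\xi')|^2\,d\eta\,d\xi'.
\end{aligned}
$$
The indicator confines $\lambda$ to an interval of length at most $2/|\eta|\le2^{3-l}$, which has probability at most $2^{4-k-l}$. This proves the bound for $p=2$.

Let $\tilde P_l$ be the multiplier with symbol $\tilde P(2^{-l}\xi)$, where $\tilde P$ is smooth, equals one on $\{1/2\le|\xi|\le2\}$ and is supported in $\{1/4\le|\xi|\le4\}$. Consider the bilinear map
$$
(G,\varphi)\mapsto\bigl\langle(\tilde P_lG)(\lambda(\cdot-\chi)),\varphi\bigr\rangle
$$
from $L_p\times L_{p'}$ to $L_2(\mathsf P)$. By Hölder's inequality its norm is $O(2^{-kd/p})$ for $p=1$ and $p=\infty$. For $p=2$ its norm is $O(2^{-kd/2}2^{-(k+l)/2})$. Bilinear Riesz–Thorin interpolation completes the proof. ∎

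### A.5. Proof of Lemma 5

We first show that $V=\sum_iu(z_i)^2$ satisfies
$$
\mathsf EV^{p/2}\asymp[u]^p. \tag{13}
$$
For $p\ge2$, both sides are comparable to $(\int u^2\,d\nu)^{p/2}+\int|u|^p\,d\nu$, the left side by Rosenthal's inequality.

For $p<2$, monotone convergence and scaling reduce the claim to the case $\int\Phi(u)\,d\nu=1$. Then
$$
\mathsf EV^{p/2}\le\Bigl(\int_{|u|\le1}u^2\,d\nu\Bigr)^{p/2}+\int_{|u|>1}|u|^p\,d\nu\le2.
$$
The Laplace exponent $\ell(t)=\int(1-e^{-tu^2})\,d\nu$ is at most one for $t\le1$. Hence
$$
\mathsf EV^{p/2}=c_p\int_0^\infty\frac{1-e^{-\ell(t)}}{t^{1+p/2}}\,dt
\gtrsim\int_0^1\frac{\ell(t)}{t^{1+p/2}}\,dt\asymp\int\Phi(u)\,d\nu=1.
$$
This proves (13). Khintchine's inequality and Fubini's theorem now give the assertion about $\bar M(F)$.

Put $t=v^*(1)$ and $I=\int_0^1v^*(u)^q\,du$, so that $t^q\le I$. Write the signed sum over $Z_n$ as $X_n+Y_n$, where $X_n$ contains the terms with $v\le t$. By (13), $\sup_n\mathsf E\|X_n\|_p^p\asymp M(F)^p$. By (R3), therefore,
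$$
\sup_n\mathsf E\|X_n\|_p^q+t^q\asymp M(F)^q+t^q.
$$
The number $N_t$ of points with $v>t$ is Poisson with mean at most one. Hölder's inequality and the Mecke formula give
$$
\mathsf E\|Y_n\|_p^q\le\mathsf E(1+N_t)^{q-1}\int_{v>t}v^q\,d\nu\lesssim I.
$$
This proves the upper bound.

By symmetry, $\mathsf E\|X_n+Y_n\|_p^q$ dominates both $\mathsf E\|X_n\|_p^q$ and $\mathsf E\max_{z_i\in Z_n}v(z_i)^q$. The latter increases to
$$
\int_0^\infty\bigl(1-e^{-\nu(v>u)}\bigr)\,qu^{q-1}\,du\asymp\int_0^\infty\bigl(1\wedge\nu(v>u)\bigr)\,qu^{q-1}\,du=I.
$$
This proves the lower bound. ∎
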